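# Containment of Recursive SHACL Modulo a ZADEC Schema: An Effective Dichotomy on Finite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHACL is the W3C language for validating RDF graphs. Containment of SHACL documents is undecidable in general, but documents are often compared on data already known to obey a schema. We determine exactly when this knowledge restores decidability. All our graphs are finite. A schema is a possibly recursive document without sequence paths, transitive paths or order constraints (the ZADEC fragment), read under brave-total semantics.

Fix a schema and a finite set Θ of relations. We prove that either the Θ-edges of every valid graph form a pseudoforest after boundedly many nodes are deleted, or every finite graph is a minor of the Θ-edges of some valid graph. Now consider documents whose recursion-dependent constraints, sequence and transitive paths, and order constraints navigate only Θ. In the first case, their satisfiability and containment over the valid graphs are decidable under all four brave or cautious, partial or total semantics. In the second case, their containment is undecidable under each of these semantics. It is decidable which case holds, and recognising the first is coNExpTime-complete when the only filters are constants. The decidability results use explicit computability assumptions on filters.

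## 1. Introduction

A SHACL document [12] defines *shapes* and names the nodes of an RDF graph that must conform to them. Two questions arise whenever such a document is written, revised or optimised. *Satisfiability* asks whether it admits a valid graph. *Containment* asks whether every graph valid for one document is valid for another.

Pareti, Konstantinidis and Mogavero [19] translated SHACL into a logic, SCL, and classified these problems by the features that a document uses. They considered four semantics for recursion, which originate in [7, 2]. For non-recursive documents, their decidable fragments include ZADEC, which has counting, equality and disjointness constraints over paths of length at most one. Adding sequence paths makes it undecidable. They left recursive containment open and expected it to be undecidable even for weak fragments.

Oudshoorn, Ortiz and Šimkus [18] confirmed this for the supported-model (brave-total) and stable-model semantics, already for shapes in the description logic $\mathcal{ALCIO}$. For the same shapes they proved decidability under the well-founded semantics. Further results on satisfiability and on containment of individual shapes appear in [17, 16].

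These results restrict the syntax of the documents. We ask instead what must be known about the data. Suppose that the data satisfies a ZADEC schema $M$, and that the difficult features of SHACL are used only along a set $\Theta$ of relations. For which pairs $(M,\Theta)$ is containment decidable?

The answer cannot be read off the constraints on $\Theta$ alone. Let `reviewedBy` link papers to reviewers, two disjoint classes. Suppose each paper has at most two reviewers and each reviewer has at least two papers. Our results show that containment of documents recursing along `reviewedBy` is undecidable over such data. Now require that each paper have a `lead` in the class of reviewers, and that nobody lead two papers. There are then at least as many reviewers as papers. Counting the `reviewedBy` edges shows that they form disjoint cycles, and containment becomes decidable.

The theorems of Courcelle [8] and Seese [22] on monadic second-order logic (MSO) suggest that treewidth governs the answer. Kotek, Veith and Zuleger [15] moreover allow two-variable constraints outside a part of bounded treewidth. Three obstacles remain. First, one must decide whether a schema bounds the treewidth, and compute a bound. Bozga et al. [5] show that treewidth boundedness is undecidable for first-order logic, and decidable for an inductive separation logic. Second, Seese's lower bound concerns all of MSO, whereas we need one for documents. Third, order constraints refer to an order on the terms, which is not part of the graph.

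The article makes the following contributions.

- **A structure theorem.** The $\Theta$-edges of the finite valid graphs of a ZADEC schema have bounded treewidth only if they form pseudoforests outside a bounded number of nodes. We then call $\Theta$ *tame*, and otherwise *wild*. Theorem 2 gives an explicit bound in the tame case and a finite certificate in the wild case. (Section 4)
- **A decision procedure for tameness.** Tameness is decidable, and coNExpTime-complete when the only filters are constants (Theorem 3). (Section 4)
- **Order constraints.** Under a computability assumption on filters, MSO can express that prescribed truth values of order constraints are realised by some choice of terms. (Section 5)
- **The dichotomy.** Along a tame set, all features of SCL can be combined under all four semantics, with decidable satisfiability and containment (Theorem 4). Along any wild set, containment is undecidable under each semantics, and for three of them already in the base language (Theorem 5). The same line separates polynomial from NP-complete brave validation (Theorem 6). (Section 6)

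## 2. Preliminaries

As in [19], we use generalised RDF over an infinite set of *terms*. A *graph* $G$ has a finite set of terms as its nodes, and a binary relation on them for each relation name $R$. Almost all these relations are empty. We write $R^-$ for the inverse of $R$, and $R^\pm$ for either direction. Isolated nodes are allowed, since a loop with an unused predicate can represent them.

For a finite set $\Theta$ of relation names, $G_\Theta$ is the simple undirected graph joining distinct nodes that are related by a member of $\Theta$. A *pseudoforest* is an undirected graph with at most one cycle in each component. Its treewidth is at most 2. A *knot* is a connected undirected graph of minimum degree at least 2 with a vertex of degree at least 3.

A graph fails to be a pseudoforest exactly when it has a knot as an induced subgraph. Indeed, a knot has more edges than vertices, and repeatedly deleting leaves from a component with more edges than vertices produces a knot.

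A *filter* is a set of terms. A constant $c$ is identified with the filter $\{c\}$. Finitely many disjoint filters, the *comparison classes*, carry linear orders. A comparison is false unless its two terms lie in a common class. Given finitely many filters, each choice of truth values for them defines a set of terms, called a *sort*. We use the following assumptions.

- **(F1)** The size of each sort, finite or infinite, is computable. This is the basis of the filter axiomatisation in [19], and we assume it throughout.
- **(F2)** For each comparison class, consider the words of sorts realised by finite increasing sequences of its terms. One can compute a representation of this language as a finite union of products of factors $A^*$ and $(a+\varepsilon)$, where $A$ is a set of sorts and $a$ is a sort. We need this only for order constraints.
- **(F3)** Filters and comparisons can be evaluated in polynomial time, and $n$ terms of a fixed infinite sort can be listed in time polynomial in $n$. We need this only in Theorem 6.

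The representation in (F2) always exists, because the language is closed under subwords [1]. It is computable, for instance, for constants and bounds over the integers or rationals, which cut the order into finitely many points and intervals.

We write $\mathrm C^2$ for two-variable first-order logic with counting. MSO may quantify over sets of elements and over subsets of relations. We rely on three published results.

**Fact 1** ([21]). Finite satisfiability of $\mathrm C^2$ is in NExpTime, with numbers written in binary.

**Fact 2** ([15, Theorem 1], with [6]). Let $\Phi$ be an MSO sentence, $\Phi'$ a $\mathrm C^2$ sentence and $w$ a number. The two vocabularies are unary and binary, and may overlap. It is decidable whether $\Phi\wedge\Phi'$ has a finite model whose reduct to the vocabulary of $\Phi$ has treewidth at most $w$.

**Fact 3** (Steinitz lemma [10]). Finitely many vectors in $\mathbb R^d$ that have norm at most $K$ and sum to zero can be ordered so that every partial sum has norm at most $dK$. This holds for any norm.

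## 3. SHACL Modulo a Schema

### 3.1. Syntax

We use the language SCL of [19] in variable-free notation. Paths and constraints are given by

$$\pi ::= R^\pm \mid \pi;\pi \mid \pi? \mid \pi\cup\pi \mid \pi^*,$$

$$\psi ::= \top \mid F \mid \Sigma \mid \neg\psi \mid \psi\wedge\psi \mid {\geq}n\,\pi.\psi \mid \mathrm{disj}(\pi,R) \mid \mathrm{eq}(\pi,R) \mid \mathrm{ord}_\lhd(\pi,R).$$

Here $F$ is a filter, $\Sigma$ is a shape, $n\ge1$, and ${\lhd}\in\{<,\le,>,\ge\}$. We abbreviate ${\geq}1\,\pi.\psi$ by $\exists\pi.\psi$.

Let $\pi(x)$ be the set of nodes reached from $x$ along $\pi$. The last four constraints say, respectively, that:

- at least $n$ nodes of $\pi(x)$ satisfy $\psi$;
- $\pi(x)\cap R(x)=\emptyset$;
- $\pi(x)=R(x)$;
- $y\lhd z$ for all $y\in\pi(x)$ and $z\in R(x)$.

The letters S, Z, A and T name the four path operators in the order displayed. The letters D, E and O name disj, eq and ord, and C names counting with $n\ge2$. A fragment is named by the features it allows. The *base language* has none of the eight.

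A *document* has finitely many shapes, with one axiom $\Sigma\leftrightarrow\psi_\Sigma$ for each. It also has node targets $\Sigma(c)$ and targets $\tau\to\Sigma$, where $\tau$ is $\exists\,\mathrm{isA}.c$ or $\exists R^\pm.\top$. A shape is *recursive* if it refers to itself, directly or indirectly. Different documents have different shapes.

### 3.2. Semantics

A document is evaluated on a graph to which any missing node targets have been added as isolated nodes. An *assignment* makes each shape true, false or undefined at each node. It is *total* if nothing is undefined.

Constraints are evaluated in Kleene's logic [7], and those without shapes are two-valued. The constraint ${\geq}n\,\pi.\psi$ is true at $x$ if $\psi$ is true at $n$ or more nodes of $\pi(x)$. It is false if $\psi$ is non-false at fewer than $n$ of them. A true constraint stays true when undefined values are filled in.

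An assignment is *supported* if $\Sigma$ and $\psi_\Sigma$ have the same value at every node, for every shape $\Sigma$. It is *faithful* if, in addition, every shape is true at all its targets. A graph is *bravely valid* if it has a faithful assignment. It is *cautiously valid* if, moreover, every supported assignment is faithful. Quantifying over all assignments, or only over total ones, gives the four semantics of [19]: brave-partial, brave-total, cautious-partial and cautious-total.

A shape is *unsettled* if it is recursive or refers, directly or indirectly, to a recursive shape. A constraint is unsettled if it mentions such a shape, and *settled* otherwise. By induction along shape references, a settled constraint has the same two-valued meaning under all supported assignments.

### 3.3. Decision Problems

A *schema* $M$ is a ZADEC document. An *$M$-graph* is a graph valid for $M$ under brave-total semantics. For non-recursive $M$ this is ordinary validity.

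- **Satisfiability modulo $M$:** is some $M$-graph valid for a given document $N$?
- **Containment modulo $M$:** is every $M$-graph that is valid for $N_1$ also valid for $N_2$?

**Definition 1.** A counting, disjointness, equality or order constraint is *hard* if its path uses S or T, if it is an order constraint, or if it is unsettled. A document is *$\Theta$-confined* if, in each hard constraint, the path $\pi$ and the relation $R$ (if present) use only names from $\Theta$.

Every non-recursive ZADEC document is $\Theta$-confined. So is every document whose constraints use only relations in $\Theta$.

**Definition 2.** The set $\Theta$ is *tame* for $M$ if there is a number $k$ such that, for every $M$-graph $G$, deleting at most $k$ nodes turns $G_\Theta$ into a pseudoforest. Otherwise it is *wild*.

Our main result follows from Theorems 4 and 5 below.

**Theorem 1.** *Fix a schema $M$, a finite set $\Theta$ of relation names, and one of the four semantics. Assume (F1), and also (F2) if order constraints are allowed. Then containment of $\Theta$-confined documents modulo $M$ is decidable if and only if $\Theta$ is tame for $M$.*

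## 4. From Schemas to Pseudoforests

Fix $M$ and $\Theta$. Let $\mathcal R$ be the set of relation names in $M$ or $\Theta$. Other relations are ignored in this section. Sorts are taken with respect to the filters of $M$, including all its constants. A term is *generic* if its sort is infinite. The number $s$ of non-generic terms is finite and computable.

### 4.1. Types and Pumps

A *test* is a triple $\chi=(n,\beta,\psi)$. Here $\beta(x,y)$ is a Boolean combination of $x=y$ and atoms $R^\pm(x,y)$ that is false when all these atoms are false. The test holds at $x$ if at least $n$ nodes $y$ satisfy both $\beta(x,y)$ and $\psi$.

Every path of $M$ is a disjunction of such atoms, so its counting constraints are tests. Moreover, $\mathrm{disj}(\pi,R)$ is the negation of $(1,\pi\wedge R,\top)$, and $\mathrm{eq}(\pi,R)$ is the negation of $(1,\pi\text{ xor }R,\top)$. After this rewriting, let $\Psi$ be the set of all subformulae of $M$, including its shapes, constants and target conditions. Let $K$ be the sum of the thresholds of its tests.

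A *model* is an $M$-graph that contains the node targets of $M$, together with a faithful total assignment. The *type* $\mathrm{tp}(u)$ of a node is the set of members of $\Psi$ true at $u$.

A *dart* is an ordered pair $(u,v)$ of distinct nodes for which $\mathrm{rel}(u,v)=\{R^\pm : R^\pm(u,v)\}$ is nonempty. Its *kind* is $(\mathrm{tp}(u),\mathrm{rel}(u,v),\mathrm{tp}(v))$. If $(u,v)$ has kind $e$, we write $\bar e$ for the kind of $(v,u)$. There are at most $\kappa=4^{|\Psi|+|\mathcal R|}$ kinds.

A kind $(t,\rho,t')$ *contributes* to the test $(n,\beta,\psi)$ if $\psi\in t'$ and $\beta$ holds for distinct nodes related exactly by $\rho$. It is *capped* if it contributes to a test of $\Psi$ that is not in $t$. We apply both words to darts through their kinds. Adding a dart that is not capped cannot change any test at the node it leaves.

For each node $u$ and each test with threshold $n$ that is true at $u$, choose $n$ contributing darts leaving $u$, or all of them if there are fewer. A dart is *essential* if it is chosen or capped. At most $K$ essential darts leave any node.

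**Lemma 1.** *Let $(G,\sigma)$ be a model, and let $G'$ be a graph containing the node targets of $M$. Let $f$ map the nodes of $G'$ to those of $G$ so that $u$ and $f(u)$ have the same sort and the same loops. Define kinds in $G'$ using the types $\mathrm{tp}(f(u))$.*

*Suppose that, for each node $u$ of $G'$, there is a kind-preserving injection from the essential darts leaving $f(u)$ to the darts leaving $u$, whose range contains all capped darts leaving $u$. Then $(G',\sigma\circ f)$ is a model, and $f$ preserves types.*

*Proof.* We show by induction that every formula of $\Psi$ has the same value at $u$ and at $f(u)$. Shapes, filters and Boolean connectives are immediate.

Consider a test. By induction, it counts the endpoints of the contributing darts leaving $u$. It also counts $u$ itself exactly when it counts $f(u)$ at $f(u)$. If the test is true at $f(u)$, the images of the chosen darts make it true at $u$. If it is false at $f(u)$, all contributing darts leaving $u$ are capped. They lie in the range of the injection, so the count at $u$ is no larger than at $f(u)$.

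Hence all axioms and all targets $\tau\to\Sigma$ are preserved. Node targets are preserved because $f(c)=c$ for each constant $c$ of $M$. ∎

**Definition 3.** A *pump* in a model is a set $P$ of generic nodes such that no dart from outside $P$ into $P$ is capped. It is *knotted* if $G_\Theta[P]$ is not a pseudoforest.

### 4.2. From Balanced Sets to Pumps

A dart is *rigid* if both it and its reverse are essential. A set $Y$ of nodes is *balanced* if, for each kind $e$, equally many rigid darts of kinds $e$ and $\bar e$ start in $Y$. Such balance conditions are familiar from $\mathrm C^2$ [21, 13]. The next proof uses the Steinitz lemma in the manner of [9]. Put

$$k(M,\Theta)=(s+1)(2\kappa K+1)^\kappa .$$

**Lemma 2.** *Every model has a balanced set of generic nodes that omits at most $k(M,\Theta)$ nodes.*

*Proof.* Give each node $u$ a vector $a(u)\in\mathbb Z^\kappa$. Its $e$-coordinate is the number of rigid darts of kind $e$ leaving $u$, minus the number of those of kind $\bar e$. These vectors have maximum norm at most $K$. They sum to zero, because the reverse of a rigid dart is rigid.

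Order the nodes as in Fact 3. The partial sums take at most $b=(2\kappa K+1)^\kappa$ values. As long as possible, remove a nonempty block of consecutive generic nodes whose vectors sum to zero. This creates no new partial sums, and the removed nodes form a balanced set.

Any $b$ consecutive nodes determine $b+1$ partial sums, two of which coincide. So the final sequence has no $b$ consecutive generic nodes. Its length is at most $s+(s+1)(b-1)\le k(M,\Theta)$. ∎

**Lemma 3.** *Let $Y$ be a balanced set of generic nodes in a model $(G,\sigma)$. Then some model has a pump containing a copy of $G[Y]$.*

*Proof.* Let $B$ be the set of rigid darts from $Y$ to its complement. Rigid darts inside $Y$ come in reverse pairs, so $B$ contains equally many darts of kinds $e$ and $\bar e$. Choose a permutation $\eta$ of $B$ that reverses kinds. Let $q=\max(1,|B|)$, and choose an injection $j:B\to\mathbb Z_q$.

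Add to $G$ disjoint copies of $G[Y]$ indexed by $\{0,1\}\times\mathbb Z_q$. Their nodes are fresh terms of the same sorts as the originals, which exist by genericity. Then add two families of edges.

1. For $d=(u,v)\in B$ with $\eta(d)=(u',v')$, and for each $i\in\mathbb Z_q$, join $(u,0,i)$ to $(u',1,i+j(d))$ by the relations $\mathrm{rel}(u,v)$.
2. For each dart $(u,v)$ with $u\in Y$ and $v\notin Y$ whose reverse is not essential, join every copy of $u$ to $v$ by $\mathrm{rel}(u,v)$.

No pair is joined twice, because $j$ is injective. Let $f$ fix $G$ and send each copy to its original.

In the first family, $\mathrm{tp}(u')=\mathrm{tp}(v)$. So the new dart has the kind of $d$, and its reverse has the kind of $\eta(d)$. Since $\eta$ is a permutation, each copy of a node $u$ receives exactly one replacement for each dart of $B$ leaving $u$.

The darts leaving a copy of $u$ therefore correspond, kind for kind, to the darts leaving $u$, with one exception. Darts to the complement of $Y$ that are not rigid but have an essential reverse are lost. Those darts are not essential.

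An old node keeps its darts. It gains only darts with the kinds of inessential darts, and these are not capped. Lemma 1 shows that the result is a model, and the new nodes form a pump. ∎

### 4.3. From Pumps to Wirings

A walk is *non-backtracking* if it never traverses an edge and then immediately returns along it. The following fact is standard (see [14]). We include a proof.

**Lemma 4.** *For any two oriented edges of a knot, some non-backtracking walk starts with the first and ends with the second.*

*Proof.* Form a digraph on the oriented edges, with an arc $(u,v)\to(v,w)$ of weight $1/(\deg v-1)$ whenever $w\neq u$. Every vertex of this digraph has incoming and outgoing weight 1. Hence every arc lies on a directed cycle, and it suffices to prove weak connectivity.

At a vertex of degree at least 3, any two incoming edges have a common successor, and each outgoing edge has a predecessor. So all oriented edges at that vertex lie in one component. If both orientations of $uv$ lie in this component, then so do both orientations of any other edge $vw$, through the arcs $(u,v)\to(v,w)$ and $(w,v)\to(v,u)$. Since the knot is connected, there is only one component. ∎

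A *wiring* $W$ is a nonempty finite set of vertices with two partial injections $h$ and $m$, where the domain and range of $m$ are disjoint. Given $\ell_h,\ell_m\ge3$, let $W^\circ$ be the undirected graph obtained by replacing each pair of $h$ with a path of length $\ell_h$, and each pair of $m$ with a path of length $\ell_m$.

The next proof completes a locally injective map to a covering, as in Stallings [23].

**Lemma 5.** *Suppose some model has a knotted pump. Then there are $\ell_h,\ell_m\ge3$ and an infinite set $T$ of terms with the following property. For every wiring $W$ with vertices in $T$, there is an $M$-graph $G'$ with $O(|W|)$ nodes such that $W^\circ$ is an induced subgraph of $G'_\Theta$. Under (F3), it can be constructed in polynomial time.*

*Proof.* Let $P$ be a knotted pump in $(G,\sigma)$. Choose a knot in $G_\Theta[P]$ and a vertex $o$ with three distinct neighbours $o_1,o_2,o_3$ in that knot. Lemma 4 gives non-backtracking walks

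$$w_h=o,o_2,\dots,o_1,o \qquad\text{and}\qquad w_m=o,o_3,\dots,o_3,o .$$

Their lengths $\ell_h$ and $\ell_m$ are at least 3. Let $T$ consist of the terms outside $G$ that have the sort of $o$.

Define $g:W^\circ\to G_\Theta[P]$ by sending each vertex of $W$ to $o$, each $h$-path along $w_h$, and each $m$-path along $w_m$. This homomorphism is injective on every neighbourhood. At inner vertices this holds because the walks do not backtrack. A vertex of $W$ has at most one neighbour over each of $o_1,o_2,o_3$.

Number the vertices of $W^\circ$ by $[p]=\{1,\dots,p\}$. For each dart $(u,v)$ inside $P$, the edges of $W^\circ$ over $(u,v)$ define a partial injection of $[p]$. Extend it to a permutation $\lambda_{uv}$ of $[2p]$ that contains no further pair from $[p]\times[p]$. To do so, match the unused elements of $[p]$, on either side, with elements above $p$, and match the remaining elements above $p$ with each other. Make these choices so that $\lambda_{vu}=\lambda_{uv}^{-1}$.

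Add to $G$ the nodes $P\times[2p]$, giving $(u,i)$ the sort and loops of $u$. For each dart $(u,v)$ with $u\in P$, use the relations $\mathrm{rel}(u,v)$ to join $(u,i)$ to $(v,\lambda_{uv}(i))$ if $v\in P$, and to $v$ otherwise.

The darts leaving $(u,i)$ correspond exactly to those leaving $u$. Old nodes gain no capped darts, because $P$ is a pump. By Lemma 1 the result is an $M$-graph. By the choice of the permutations, the nodes $(g(i),i)$ with $i\in[p]$ induce $W^\circ$. Those over $o$ can be named by any distinct terms of $T$. ∎

Every nonempty finite undirected graph $H$ has an associated wiring $W_H$. A vertex of degree $d$ becomes an $h$-chain with $\max(1,d)$ elements. An edge becomes an $m$-pair joining its own elements of the two chains. Clearly $H$ is a minor of $W_H^\circ$.

### 4.4. Deciding Tameness

**Theorem 2.** *For a schema $M$ and a finite set $\Theta$, the following are equivalent, where $G$ ranges over the $M$-graphs.*

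1. *$\Theta$ is tame for $M$.*
2. *The graphs $G_\Theta$ have bounded treewidth.*
3. *Some finite graph is a minor of no $G_\Theta$.*
4. *No model has a knotted pump.*
5. *Every $G_\Theta$ becomes a pseudoforest after deleting at most $k(M,\Theta)$ nodes.*

*Proof.* Adding $k$ vertices to a pseudoforest gives treewidth at most $k+2$, so (1) implies (2). A large clique shows that (2) implies (3). Lemma 5, applied to the wirings $W_H$, shows that (3) implies (4).

Assume (4). Extend an $M$-graph $G$ to a model, and take the set $Y$ from Lemma 2. If $G_\Theta[Y]$ were not a pseudoforest, Lemma 3 would give a knotted pump. This proves (5), which implies (1). ∎

**Theorem 3.** *Under (F1), it is decidable whether $\Theta$ is tame for a schema $M$. If the only filters are constants, the problem is coNExpTime-complete, with thresholds written in binary.*

*Proof.* We describe the models by a $\mathrm C^2$ sentence $\Phi_M$. It has a unary predicate $X_\psi$ for each $\psi\in\Psi$, and defines each compound formula from its immediate subformulae. It states the axioms and targets of $M$, including the presence of the node targets. Finally, it bounds the number of elements of each finite sort by the size of that sort. Up to renaming elements, the finite models of $\Phi_M$ are exactly the nonempty models of $M$.

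Add unary predicates $P$ and $Q$. Require that the elements of $P$ be generic, and, for each test $\chi=(n,\beta,\psi)$, that

$$\forall x\forall y\,\big(\neg P(x)\wedge P(y)\wedge\beta(x,y)\wedge X_\psi(y)\to X_\chi(x)\big).$$

These conditions say that $P$ is a pump. Require also that $Q\subseteq P$, that each element of $Q$ have at least two $G_\Theta$-neighbours in $Q$, and that one have at least three.

The resulting $\mathrm C^2$ sentence is finitely satisfiable exactly when a knotted pump exists. If all filters are constants, the sort axioms just say that each constant names at most one element and no element has two names. The sentence then has polynomial size. Theorem 2 and Fact 1 give both upper bounds.

For hardness, finite satisfiability of ZADEC documents with constants as their only filters is NExpTime-hard [19, 24]. Given such a document $M$, let $\mathit{used}$ be the disjunction of its node-target constants and of all constraints $\exists R^\pm.\top$ with $R$ in $M$. Obtain $M'$ by replacing every $\psi_\Sigma$ with $\psi_\Sigma\wedge\mathit{used}$.

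Deleting unused nodes turns a model of either document into a model of the other. Moreover, arbitrarily many unused generic nodes can be added to a model of $M'$. These can be joined into a clique by a fresh relation $R_0$. Hence $\{R_0\}$ is wild for $M'$ exactly when $M$ is finitely satisfiable. ∎

Theorems 2 and 3 also settle treewidth boundedness for the finite models of $\mathcal{ALCHOIQ}$ ontologies with unique names. A concept name becomes a shape with the axiom $\Sigma\leftrightarrow\Sigma$. The axiom $\Lambda\leftrightarrow\neg\Lambda\wedge\neg\psi$ enforces $\psi$ at every node. A role inclusion $R^\pm\sqsubseteq R'$ is expressed by $\mathrm{eq}(R^\pm\cup R',R')$.

## 5. From Order Constraints to MSO

We cannot add the order to the vocabulary of the MSO sentence in Fact 2, since a linear order has unbounded treewidth. We use instead the fact that an order constraint depends only on two extreme values. These can be selected in MSO without mentioning the order.

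**Lemma 6.** *For each path $\pi$ over $\Theta$, one can compute an MSO formula $\mathrm{sel}_\pi(x,y)$ over $\Theta$, with set parameters, that has two properties on finite graphs.*

1. *For all parameter values, $\mathrm{sel}_\pi(x,y)$ implies $y\in\pi(x)$.*
2. *For each linear order on the nodes, some parameter values make $\mathrm{sel}_\pi(x,y)$ equivalent to $y=\max\pi(x)$, for all $x$ with $\pi(x)\neq\emptyset$.*

*Proof.* Take an automaton for $\pi$ with initial state $q_0$ and no $\varepsilon$-moves, and form its product with the graph. The parameters describe a set of *kept* arcs and a set of *marked* pairs of this product. Let $\mathrm{sel}_\pi(x,y)$ say that kept arcs lead from $(x,q_0)$ to a marked pair $(y,q)$ with $q$ final. Property 1 is immediate.

Given an order, let $\mathrm{best}(x,q)$ be the largest $y$ such that $(x,q)$ reaches some $(y,q')$ with $q'$ final, if there is one. Keep the arcs whose endpoints have the same defined best value. Mark the final pairs $(y,q)$ whose best value is $y$.

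Any node selected from $x$ then equals $\mathrm{best}(x,q_0)=\max\pi(x)$. Conversely, consider an accepting path from $(x,q_0)$ to this maximum. The best value cannot increase along it, and never falls below the maximum. So the path is kept and its last pair is marked. ∎

Consider a finite structure with unary predicates for some filters, including the comparison classes. A *naming* maps its elements injectively to terms of the indicated sorts.

**Lemma 7.** *Assume (F2). Given finitely many filters and finitely many order constraints $\theta$ over $\Theta$, one can compute an MSO sentence $\Omega$ over $\Theta$, the filter predicates and unary predicates $X_\theta$ with the following property. A finite structure that respects the sizes of the sorts satisfies $\Omega$ exactly when, under some naming, each $X_\theta$ is the set of nodes satisfying $\theta$.*

*Proof.* Let $\theta=\mathrm{ord}_\lhd(\pi,R)$. Call $x$ *mixed* if some $y\in\pi(x)$ and $z\in R(x)$ lie in no common comparison class. Then $\theta$ fails at $x$ under every naming. If $x$ is not mixed and both sets are nonempty, they lie in a single class. Let $\lhd^c$ be the complement of $\lhd$ within a class, so that $<^c$ is $\ge$.

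For each $\theta$, the sentence $\Omega$ guesses parameters for $\mathrm{sel}_\pi$ and $\mathrm{sel}_R$. It requires that no node of $X_\theta$ be mixed. It also requires both selectors to select something at every non-mixed node outside $X_\theta$. It then forms the following *demands*:

- $y\lhd z$, for all $x\in X_\theta$, $y\in\pi(x)$ and $z\in R(x)$;
- $y\lhd^c z$, for all non-mixed $x\notin X_\theta$ with $\mathrm{sel}_\pi(x,y)$ and $\mathrm{sel}_R(x,z)$.

A naming that meets all demands makes every $X_\theta$ correct. Conversely, take a correct naming and extend its comparisons to a linear order on the nodes. For $<$ and $\le$, use Lemma 6 to select $\max\pi(x)$ and, by reversing the order, $\min R(x)$. For $>$ and $\ge$, select the opposite extremes. All requirements and demands are then met.

It remains to express that the demands can be met. They are MSO-definable, and each relates nodes of one class. Write $u\sqsubset v$ if $u\ne v$ and some demand places $u$ strictly or weakly below $v$. The sentence $\Omega$ requires that no strict demand relate a node to itself, and that $\sqsubset$ be acyclic.

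For each class, $\Omega$ also requires a product $E_1\cdots E_l$ from (F2) and a partition of the nodes of that class into possibly empty blocks $B_1,\dots,B_l$, such that:

- if $E_i=A^*$, all nodes of $B_i$ have sorts in $A$;
- if $E_i=(a+\varepsilon)$, then $B_i$ has at most one node, of sort $a$;
- no $\sqsubset$-pair leads from a later block to an earlier one.

A naming that meets the demands yields such a partition, by listing the nodes in increasing order. Conversely, list the blocks in order, and each block in an order extending $\sqsubset$. The resulting word of sorts belongs to the product, so an increasing sequence of terms realises it. Nodes outside the comparison classes can be named because the sort sizes are respected. ∎

## 6. Containment Modulo a Schema

### 6.1. Decidability Results

**Theorem 4.** *Assume (F1), and also (F2) if order constraints occur. There is an algorithm that, given a schema $M$, a set $\Theta$ tame for $M$, and one of the four semantics, decides satisfiability and containment of $\Theta$-confined documents modulo $M$.*

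*Proof.* We decide whether some $M$-graph $G$ is valid for $N_1$ and not for $N_2$. Satisfiability is the case of an unsatisfiable $N_2$.

Represent $G$ by a structure in which a unary predicate marks the nodes of $G$. All other elements are isolated, and the node targets of all three documents are present. The axioms, targets and assignments of each document are relativised to the nodes of $G$ and its own node targets. Additional isolated elements do not affect the value of a constraint at these nodes.

Introduce a unary predicate $X_\psi$ for each settled subformula $\psi$ of $N_1$ and $N_2$, including the target conditions. A $\mathrm C^2$ sentence $\Phi'$ states:

- the conventions above, and the sort bounds for all the filters involved;
- that $G$ is an $M$-graph, as in $\Phi_M$;
- the definition of $X_\psi$ from the predicates of its immediate subformulae, for each settled compound $\psi$ that is not hard;
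- $X_\Sigma\leftrightarrow X_{\psi_\Sigma}$ for each settled shape $\Sigma$.

An MSO sentence $\Phi$, whose only binary relations are those of $\Theta$, has three parts.

The first defines $X_\psi$ for the settled hard constraints other than order constraints. This is possible because every path over $\Theta$ is MSO-definable. The second is the sentence $\Omega$ of Lemma 7, if order constraints occur.

The third says that $N_1$ is valid and $N_2$ is not. An assignment to an unsettled shape is a pair of disjoint sets. The truth and falsity of each unsettled constraint are MSO-definable from these sets and the predicates $X_\psi$, because every path traversed by an unsettled counting constraint lies over $\Theta$. Hence "supported", "faithful" and "total" are definable. Quantifying over the sets expresses each of the four semantics.

A counterexample $G$ gives a model of $\Phi\wedge\Phi'$ whose $\Theta$-part has treewidth at most $k(M,\Theta)+2$, by Theorem 2. Conversely, take a finite model and name its elements, using Lemma 7 if order constraints occur. By induction, every $X_\psi$ has its intended meaning, so the named graph is a counterexample. Fact 2 now gives the algorithm. ∎

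The same proof applies when the width is part of the input.

**Corollary 1.** *Under (F1) and (F2), satisfiability and containment of arbitrary documents over finite graphs of treewidth at most a given $w$ are decidable under all four semantics.*

### 6.2. Undecidability Results

Fix a schema $M$ and a wild set $\Theta$. By Theorem 2, Lemma 5 applies. Fix its $\ell_h$, $\ell_m$ and $T$, and two distinct terms $c_0,c_1\in T$.

A *label* $L$ is a constraint $\exists R_L^-.\top$, where $R_L$ is a fresh relation name. We put it on a node by adding an $R_L$-loop. This changes neither $G_\Theta$ nor validity for $M$.

Take labels $V$, $H_1,\dots,H_{\ell_h-1}$ and $J_1,\dots,J_{\ell_m-1}$. In any graph, write $h(x,y)$ if a walk from $x$ to $y$ along $\Theta$-edges, in either direction, carries the labels $V,H_1,\dots,H_{\ell_h-1},V$. Define $m(x,y)$ likewise with the $J_i$. With $\Diamond\psi=\bigvee_{R\in\Theta}(\exists R.\psi\vee\exists R^-.\psi)$, the base-language constraint

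$$\langle h\rangle\psi=V\wedge\Diamond(H_1\wedge\Diamond(H_2\wedge\dots\wedge\Diamond(V\wedge\psi)\dots))$$

says that some $h$-successor satisfies $\psi$. Define $\langle h^-\rangle$, $\langle m\rangle$ and $\langle m^-\rangle$ similarly, and put $[r]\psi=\neg\langle r\rangle\neg\psi$.

For a wiring $W$, take the graph from Lemma 5. Label the vertices of $W$ with $V$, and the inner vertices of its paths with the $H_i$ and $J_i$ in order. Call the result $G(W)$. Since $W^\circ$ is induced and its paths have length at least 3, the relations $h$ and $m$ of $G(W)$ are exactly those of $W$.

We reduce from Post's correspondence problem [20], for pairs $(u_i,w_i)$ of nonempty words. Use one label for each position in each block $u_iw_i$. A position carries a letter. It is *upper* if it lies in $u_i$, and *lower* if it lies in $w_i$. A position *follows* another if it is next in the same block, or if it begins a block and the other ends one.

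A *candidate* is a sequence of positions, each following its predecessor, that starts at the beginning of a block and stops at the end of one. The instance is solvable exactly when, in some candidate, the upper and lower letters spell the same word.

Call a node $x$ *correct* if it satisfies four conditions.

1. It has exactly one position label. If $x=c_0$, this position begins a block, and otherwise $x$ has an $h$-predecessor. If $x=c_1$, the position ends a block and $x$ has no $h$-successor.
2. Every $h$-successor has a position label that follows that of $x$.
3. If $x$ is upper, it has an $m$-successor, and all its $m$-successors have a lower label with the same letter. If $x$ is lower, it has an $m$-predecessor and no $m$-successor.
4. It has at most one $r$-successor for each $r\in\{h,m,m^-\}$.

Conditions 1–3 are expressed by a base-language constraint $\mathit{loc}$ without shapes.

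Define a digraph $\Delta$ on pairs $(x,i)$, with $x$ a node and $i\in\{1,2\}$. Its arcs are:

- $(x,1)\to(y,1)$ and $(x,2)\to(y,2)$, if $h(y,x)$;
- $(x,1)\to(z,2)$, if $h(y,x)$ and $m(y,z)$ for some $y$;
- $(x,2)\to(y,1)$, if $m(y,x)$.

The *cone* is the part of $\Delta$ reachable from $(c_1,1)$ or $(c_1,2)$, where $c_1$ is added as an isolated node if it is missing. A graph is a *witness* if its cone is acyclic and all nodes occurring in the cone are correct.

**Lemma 8.** *If a witness exists, the instance is solvable. If the instance is solvable, then $G(W)$, with suitable position labels, is a witness for some wiring $W$.*

*Proof.* Take a witness, and let $S$ be the set of nodes occurring in its cone. It is closed under $h$-predecessors. By condition 1, finiteness and acyclicity, following predecessors from any node of $S$ leads to $c_0$.

In particular, there is a simple $h$-path $c_0=v_1,\dots,v_n=c_1$ inside $S$. Successors of nodes in $S$ are unique and $c_1$ has none, so $S=\{v_1,\dots,v_n\}$. The labels of this path form a candidate, and all pairs $(v_i,1)$ and $(v_i,2)$ are in the cone.

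If $v_i$ is upper, then $i<n$. Its unique $m$-successor occurs in the cone, by an arc from $(v_{i+1},1)$. So this successor is a lower node $v_{\mu(i)}$ with the same letter. The unique $m$-predecessor of a lower node also lies in $S$, and is upper by condition 3. Thus $\mu$ is a letter-preserving bijection from upper to lower indices.

If $i<i'$ and $\mu(i)>\mu(i')$, the cone contains the cycle

$$(v_{i'},1)\to^*(v_{i+1},1)\to(v_{\mu(i)},2)\to^*(v_{\mu(i')},2)\to(v_{i'},1).$$

Hence $\mu$ is increasing, and the candidate is a solution.

Conversely, given a solution, let $W$ be an $h$-chain $c_0=v_1,\dots,v_n=c_1$ labelled by it. Let $m$ send the $j$-th upper node to the $j$-th lower node. All the $v_i$ are correct in $G(W)$, and no other node occurs in the cone.

Give $(v_i,1)$ rank $2a+1$, where $a$ is the number of upper nodes strictly before $v_i$. Give $(v_i,2)$ rank $2b$, where $b$ is the number of lower nodes up to and including $v_i$. Arcs that change the second coordinate decrease the rank. The other arcs decrease the index and do not increase the rank. So the cone is acyclic. ∎

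It remains to recognise witnesses by documents. The use of a least fixed point to enforce a global arrangement goes back to Bonatti and Peron [4]. The use of a freely guessed shape to detect two distinct nodes appears in [18].

**Theorem 5.** *Let $\Theta$ be wild for the schema $M$. The following problems are undecidable for $\Theta$-confined documents $N$ whose only filters are constants.*

1. *Whether every $M$-graph is valid for $N$, under either brave semantics, with $N$ in the base language.*
2. *Satisfiability modulo $M$ under cautious-total semantics, with $N$ in the base language.*
3. *Satisfiability modulo $M$ under cautious-partial semantics, with $N$ in the fragment AC.*

*Consequently, containment of $\Theta$-confined documents modulo $M$ is undecidable under each of the four semantics.*

*Proof.* For a constraint $\mathit{ok}$, consider the document $N[\mathit{ok}]$ with targets $\Sigma_1(c_1)$ and $\Sigma_2(c_1)$ and axioms

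$$\Sigma_1\leftrightarrow \mathit{ok}\wedge[h^-](\Sigma_1\wedge[m]\Sigma_2),\qquad \Sigma_2\leftrightarrow \mathit{ok}\wedge[h^-]\Sigma_2\wedge[m^-]\Sigma_1 .$$

Its dual $N'[\mathit{ok}]$ has the target $\Sigma'(c_1)$ and the axioms $\Sigma'\leftrightarrow\Sigma_1'\vee\Sigma_2'$ and

$$\Sigma_1'\leftrightarrow\neg \mathit{ok}\vee\langle h^-\rangle(\Sigma_1'\vee\langle m\rangle\Sigma_2'),\qquad \Sigma_2'\leftrightarrow\neg \mathit{ok}\vee\langle h^-\rangle\Sigma_2'\vee\langle m^-\rangle\Sigma_1' .$$

Fix a two-valued meaning of $\mathit{ok}$. The first system says that a pair is true exactly when its node satisfies $\mathit{ok}$ and all its $\Delta$-successors are true. Its least solution therefore meets both targets exactly when the cone is acyclic and $\mathit{ok}$ holds throughout it. The greatest solution of the dual system is the complement of this least solution.

Add a shape $\Gamma$ with the axiom $\Gamma\leftrightarrow\Gamma$, and put

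$$\mathit{ok}_\Gamma=\mathit{loc}\wedge\bigwedge_{r\in\{h,m,m^-\}}\neg\big(\langle r\rangle\Gamma\wedge\langle r\rangle\neg\Gamma\big).$$

A node is correct exactly when it satisfies $\mathit{ok}_\Gamma$ for every set $\Gamma$. The cone does not depend on $\Gamma$. Hence the graphs valid for $N[\mathit{ok}_\Gamma]$ under cautious-total semantics are exactly the witnesses. Dually, the graphs valid for $N'[\mathit{ok}_\Gamma]$ under brave-total semantics are exactly the non-witnesses.

Brave-partial semantics gives the same result for $N'[\mathit{ok}_\Gamma]$. Indeed, take a faithful partial assignment and make all its undefined values false. True constraints stay true, so the true sets of $\Sigma_1'$ and $\Sigma_2'$ form a post-fixed point for the resulting $\Gamma$. They are contained in the greatest solution, which therefore gives a faithful total assignment. Lemma 8 now proves (1) and (2).

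For (3), we enforce uniqueness by counting. Let $\pi_\Theta$ be the union of all $R^\pm$ with $R\in\Theta$. For $r\in\{h,m,m^-\}$, let $L_1,\dots,L_\ell$ be the labels of an $r$-walk after its first node. Define

$$\upsilon^r_\ell=\top,\qquad \upsilon^r_{i-1}=\neg({\geq}2\,\pi_\Theta.L_i)\wedge\neg\exists\pi_\Theta.(L_i\wedge\neg\upsilon^r_i),$$

and put $\mathit{ok}_{\#}=\mathit{loc}\wedge\bigwedge_r\upsilon^r_0$. This constraint implies correctness, and holds throughout the cone of the witness $G(W)$ from Lemma 8.

Since $\mathit{ok}_{\#}$ has no shapes, the true sets of every supported partial assignment for $N[\mathit{ok}_{\#}]$ solve the two-valued system. They therefore contain its least solution, which is itself a supported assignment. So cautious-partial validity means that the least solution meets the targets. Lemma 8 proves (3).

All these documents are $\Theta$-confined. Problem (1) is containment of the empty document in $N$. Problems (2) and (3) are non-containment in an unsatisfiable document. ∎

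Recursion cannot simply be dropped from Theorem 5. Let $M$ require every node incident with $R$ to have $R$-edges to and from a constant $c$. Then $\{R\}$ is wild. However, every word of length at least two over $\{R,R^-\}$ relates exactly the pairs of nodes incident with $R$. All paths over $R$ are thus definable in $\mathrm C^2$. Containment modulo $M$ is therefore decidable for non-recursive $\{R\}$-confined documents without order constraints.

### 6.3. Additional Decision Problems

Tameness also determines the cost of validating data that is known to satisfy the schema.

**Theorem 6.** *Assume (F3), and fix a schema $M$ and a finite set $\Theta$. If $\Theta$ is tame, validation of $M$-graphs against any fixed $\Theta$-confined document takes polynomial time under all four semantics. If $\Theta$ is wild, it is NP-complete under both brave semantics for some fixed $\Theta$-confined document in the base language.*

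*Proof.* In the tame case, first evaluate all settled constraints in polynomial time. What remains is the fixed MSO sentence for validity from the proof of Theorem 4, on a structure of bounded treewidth. It can be evaluated in linear time [8, 3].

In the wild case, take shapes $\Gamma_1,\Gamma_2,\Gamma_3$ with axioms $\Gamma_i\leftrightarrow\Gamma_i$. A further shape targets all nodes labelled $V$. It requires that exactly one $\Gamma_i$ hold, and that $\bigwedge_i(\Gamma_i\to[h]\Gamma_i\wedge[m]\neg\Gamma_i)$.

The $M$-graph $G(W_H)$ is computable from $H$ in polynomial time. It has a faithful total assignment exactly when $H$ is 3-colourable. A faithful partial assignment yields a total one by filling in the undefined colours. Membership in NP follows by guessing the assignment. ∎

The same line applies to classical logics.

**Corollary 2.** *Consider sentences over $\Theta$ and arbitrarily many freely interpreted unary predicates. For first-order logic, and also for MSO, satisfiability over the $M$-graphs is decidable if and only if $\Theta$ is tame for the schema $M$.*

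*Proof.* The tame case follows from Theorem 2 and Fact 2, applied with $\Phi_M$.

For the wild case, it is undecidable whether a tiling system has a periodic tiling [11]. Such a tiling amounts to a nonempty finite set with two commuting permutations $a,b$ and a compatible assignment of tiles. Encode each element $x$ by two vertices $x_0,x_1$ of a wiring, with $h(x_0)=x_1$, $h(x_1)=a(x)_0$ and $m(x_1)=b(x)_0$.

Treating labels as unary predicates makes $h$ and $m$ first-order definable. A first-order sentence can then say that $h;h$ and $h;m$ restrict to commuting permutations of a nonempty marked set, and that this set is correctly tiled. Every model of the sentence yields a periodic tiling. By Lemma 5, every periodic tiling yields a model that is an $M$-graph. ∎

## 7. Conclusion

We have determined, for each ZADEC schema and each finite set $\Theta$ of relations, whether containment of $\Theta$-confined documents over finite graphs is decidable. Under our assumptions on filters, it is decidable exactly when the $\Theta$-edges form pseudoforests outside a bounded number of nodes. This condition is the same for all four semantics, and it can be checked by one finite satisfiability test in $\mathrm C^2$.

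Three questions remain open. Our algorithm for the tame case passes through MSO, and we have no elementary bound on its running time. The example after Theorem 5 shows that non-recursive documents without order have a different boundary, which we have not characterised. Finally, our counting argument needs finiteness, so infinite graphs call for a separate criterion.
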